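\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{pf}{\begin{IEEEproof}}{\end{IEEEproof}}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Arbitrarily Small Unmodelled Dynamics Can Prescribe the Nash Controller of a Finite-Horizon Mixed $H_2/H_\infty$ Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which feedbacks can be the Nash controller of a finite-horizon mixed $H_2/H_\infty$ game when the plant is known only up to an arbitrarily small input--output error. The plant is a stochastic evolution equation on a separable Hilbert space, with an arbitrary $C_0$ generator, bounded remaining coefficients and $(x,u,v)$-dependent noise. Strategies are bounded linear state feedbacks. The perturbations are parasitic modes that do not act on the plant and append an output of arbitrarily small induced $L^2$ norm. Their coefficients are large, and they may carry auxiliary inputs. A feedback $K$ is shown to be exactly the plant controller in the unique, strictly attenuating Nash equilibrium of arbitrarily small perturbations if and only if it meets the attenuation level strictly and is $O(T-s)$ at the terminal time. The $H_2$ criterion therefore imposes no further restriction. Every $H_\infty$-feasible plant is a limit of plants whose coupled Riccati equations have a global strongly regular solution, and also of plants for which they have none. Nested modal truncations can converge in norm while their Nash controllers follow a prescribed sequence. Approximate versions hold without auxiliary inputs when $\dim U\le\dim V$, and with noise-free perturbations for smooth deterministic finite-dimensional plants.
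\end{abstract}

\begin{IEEEkeywords}
Stochastic $H_2/H_\infty$ control, Closed-loop strategies, Nash differential game, Coupled operator Riccati equations, Unmodelled dynamics, Singular perturbations
\end{IEEEkeywords}

\section{Introduction}

In the Nash approach to mixed $H_2/H_\infty$ control, introduced by Limebeer, Anderson, and Hendel \cite{LAH}, the disturbance maximizes a $\gamma$-penalized output energy while the controller minimizes the output energy itself. The first criterion enforces attenuation. The second is meant to select a good controller among the many that attenuate. The method has been carried over to state-dependent noise \cite{CZ}, to $(x,u,v)$-dependent noise \cite{ZZC}, and to partial observation \cite{XYM}.

Shen, Zhang, Meng, and Tang \cite{SZMT} treated stochastic evolution equations, building on the LQ theory of L\"u \cite{Lu}. They proved a bounded real lemma, a verification theorem and short-time existence. Their paper leaves three matters open: global solvability of the coupled Riccati equations, convergence of finite-dimensional designs beyond a diagonal example, and the relation between the Nash controller and constrained $H_2$ optimality. Classical existence results for coupled Riccati equations \cite{PC,FJA} give sufficient conditions only. A distributed plant is always truncated, and the error is customarily measured in the induced $L^2$ norm. We study the three questions in that norm.

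The closest earlier work is that of Gardner and Cruz \cite{GC} and Khalil and Kokotovi\'c \cite{KK}. They found that the feedback Nash equilibrium of a singularly perturbed LQ game need not converge to that of the formally reduced game. Their fast subsystem is a fixed part of the model, and their reduction effect is the starting point of Lemma~\ref{lem:mode}. Here the parasitic subsystem must be arbitrarily small in norm and must enter the single output shared by both players. We then identify \emph{all} controllers that it can produce. The inverse problem of \cite{HZZ} also prescribes an equilibrium, but does so by choosing the cost weights. In spirit our result resembles the perturbation theorems of \cite{FL,WY} in economic game theory.

The contributions are as follows.
\begin{itemize}
\item \textbf{Exact characterization:} A feedback $K$ is the plant controller of the unique, attenuating Nash strategy of arbitrarily small extensions, with auxiliary inputs allowed, if and only if $\|\mathcal L_K\|<\gamma$ and $K(s)=O(T-s)$ (Theorem~\ref{thm:main}). No commutativity, compactness or restriction on the horizon is needed.
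\item \textbf{Solvability and truncation:} Solvable and unsolvable games both accumulate at every $H_\infty$-feasible plant. Along norm-convergent truncations, the Nash controllers can follow any sequence of such feedbacks with a common attenuation margin (Corollaries~\ref{cor:none} and~\ref{cor:galerkin}).
\item \textbf{Restricted perturbations:} Any attenuating feedback is approximated without new inputs if $\dim U\le\dim V$ (Theorem~\ref{thm:same}). In the smooth deterministic finite-dimensional setting, a noise-free filter with an auxiliary disturbance approximates its outcome (Theorem~\ref{thm:det}).
\end{itemize}

The mechanism is the following. Each fast mode slightly changes how the controller expects the disturbance to react to its own deviations. These changes do not cancel when the accumulated filter gain runs around a small closed loop, as in nonholonomic control \cite{Br}. Many loops create an arbitrarily strong reaction while the filter stays small. A simpler accumulation over frequency scales underlies the discontinuity of spectral factorization in $L^\infty$ \cite{An}. Control-dependent noise then converts the reaction into a penalty on any chosen feedback error.

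Section II fixes the model. Section III defines the game and its extensions. Section IV constructs the amplifier, and Section V proves the main results. Section VI returns to the heat equation of \cite{SZMT}, and Section VII concludes.

\section{Preliminaries}

\subsection{Functional Setting and Notation}

Fix $T>0$, $\gamma>0$ and a scalar Brownian motion $W$ with its augmented filtration. All Hilbert spaces are real and separable.
\begin{itemize}
\item $|\cdot|$: the norm of a vector or of a bounded operator. For a pair of operators it is the larger of the two norms.
\item $\|\cdot\|$: the $L^2$ norm of a random variable, function or predictable process, and the induced norm of a map between such spaces.
\item $\He X=X+X^*$.
\item A \emph{gain} is a deterministic, strongly measurable, essentially bounded operator function on $[0,T]$. Pointwise statements about gains hold a.e.
\end{itemize}

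\subsection{Standing Assumption and System Model}

A \emph{plant} $\Sigma$, with state, control and disturbance spaces $H,U,V$, is a system
\begin{equation}\label{eq:plant}
\begin{aligned}
dx&=[(A+A_1)x+B_1u+C_1v]\,ds+[A_2x+B_2u+C_2v]\,dW,\qquad x(t)=\xi,\\
z&=(Mx,u),
\end{aligned}
\end{equation}
that satisfies the following assumption, which is in force throughout.

\begin{assum}\label{as:1}
$A$ generates a $C_0$-semigroup $S$ on $H$. The coefficients $A_i,B_i,C_i,M$ are deterministic, strongly measurable and essentially bounded.
\end{assum}

Inputs are square-integrable predictable processes. The mild solution satisfies \cite[Theorem~4]{SZMT}
\begin{equation}\label{eq:state}
\sup_s\mathbb E|x(s)|^2\le C(\|\xi\|^2+\|u\|^2+\|v\|^2).
\end{equation}

\subsection{Mild Operator Equations and Their Perturbation}

A strongly continuous self-adjoint operator function $P$, or a pair of them, is a \emph{mild solution with forcing $\mathfrak R$} if $P=\mathcal TP$, where
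\[
(\mathcal TP)(s)=\int_s^TS(r-s)^*\,\mathfrak R(r,P(r))\,S(r-s)\,dr
\]
is a strong integral. Every forcing below is built from gains by products, adjoints and bounded inverses, so it preserves strong measurability. Put $c_S=\sup_{[0,T]}|S|^2$.

\begin{lem}\textit{(Correction of an approximate solution)}\label{lem:pert}
Let $\chi\ge0$ be nonincreasing and let $P^0$ be strongly continuous. Suppose that $\mathfrak R(s,\cdot)$ is essentially bounded and $\ell(s)$-Lipschitz on the tube $|P-P^0(s)|\le r\chi(s)$, and that $|\mathcal TP^0-P^0|\le e\chi$. If $e'=e\exp(c_S\int_0^T\ell)\le r$, there is a mild solution with $|P-P^0|\le e'\chi$.
\end{lem}
\begin{pf}
By induction, the iterates $P^{k+1}=\mathcal TP^k$ stay in the tube and satisfy
\[
|P^{k+1}(s)-P^k(s)|\le e\chi(s)\Big(c_S\int_s^T\ell\Big)^k\Big/k!.
\]
They converge uniformly to a fixed point.
\end{pf}

\section{The Closed-Loop Game and Its Small Extensions}

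\subsection{Closed-Loop Nash Strategies}

The controller minimizes $J_2=\mathbb E\int_t^T|z|^2ds$, and the disturbance minimizes $J_1=\gamma^2\mathbb E\int_t^T|v|^2ds-J_2$. For a gain $K$, let $\mathcal L_K$ be the map $v\mapsto z$ on $[0,T]$ under $u=Kx$ and $x(0)=0$.

\begin{defn}
A pair of gains $(K,L)$ is a \emph{Nash strategy} if, from every initial pair $(t,\xi)$, the input $u=Kx$ minimizes $J_2$ against the feedback $v=Lx$, and $v=Lx$ minimizes $J_1$ against the feedback $u=Kx$. Deviations are arbitrary predictable inputs. The strategy is \emph{attenuating} if $\|\mathcal L_K\|<\gamma$.
\end{defn}

Given $(K,L)$, put $F=A_1+B_1K+C_1L$ and $G=A_2+B_2K+C_2L$. The \emph{cost operators} $P=(P_1,P_2)$ are the mild solutions with forcing
\begin{equation}\label{eq:lyap}
\begin{aligned}
\mathfrak R_1&=\He(P_1F)+G^*P_1G+M^*M+K^*K-\gamma^2L^*L,\\
\mathfrak R_2&=\He(P_2F)+G^*P_2G+M^*M+K^*K.
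\end{aligned}
\end{equation}
They represent $-J_1$ and $J_2$, so our $P_1$ has the opposite sign to that of \cite{SZMT}. The pair is \emph{stationary} if
\begin{equation}\label{eq:stat}
\mathcal N_1:=C_1^*P_1+C_2^*P_1G-\gamma^2L=0,\qquad
\mathcal N_2:=B_1^*P_2+B_2^*P_2G+K=0.
\end{equation}
Equations \eqref{eq:lyap}--\eqref{eq:stat} are the coupled Riccati equations. With $\Lambda(P_1)=\gamma^2I-C_2^*P_1C_2$, condition \eqref{eq:stat} reads
\begin{equation}\label{eq:block}
\mathbb B(P)\begin{pmatrix}K\\L\end{pmatrix}
=\begin{pmatrix}-B_1^*P_2-B_2^*P_2A_2\\C_1^*P_1+C_2^*P_1A_2\end{pmatrix},\qquad
\mathbb B(P)=\begin{pmatrix}I+B_2^*P_2B_2&B_2^*P_2C_2\\-C_2^*P_1B_2&\Lambda(P_1)\end{pmatrix}.
\end{equation}
A solution is \emph{strongly regular} if $\Lambda(P_1)$ is uniformly positive. We use four results of \cite{SZMT}, namely its Lemma~8 and Theorems~15, 18 and~20.

\begin{proposition}\textit{(Known results)}\label{prop:known}
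\begin{enumerate}
\item[(a)] Let $P$ be the mild solution with forcing $\He(PF)+G^*PG+Q$, where $F,G$ and $Q=Q^*$ are gains. If $dx=[(A+F)x+f]ds+[Gx+g]dW$ and $x(t)=\xi$, then
\[
\mathbb E\int_t^T\langle Qx,x\rangle ds=\mathbb E\langle P(t)\xi,\xi\rangle
+\mathbb E\int_t^T\big[2\langle Px,f\rangle+2\langle PGx,g\rangle+\langle Pg,g\rangle\big]ds.
\]
\item[(b)] Fix $K$ and put $L(P_1)=\Lambda(P_1)^{-1}[C_1^*P_1+C_2^*P_1(A_2+B_2K)]$. Then $\|\mathcal L_K\|<\gamma$ if and only if the first equation in \eqref{eq:lyap}, with $L=L(P_1)$, has a strongly regular solution $\bar P_1$. In that case $\bar L=L(\bar P_1)$ is the best response to $K$. We write $\bar P$ for the cost operators of $(K,\bar L)$.
\item[(c)] A stationary pair with strongly regular cost operators is an attenuating Nash strategy.
\item[(d)] On some interval $[T-h,T]$ there is a stationary pair for which $\mathbb B(P)^{-1}$ is bounded.
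\end{enumerate}
\end{proposition}

\begin{lem}\textit{(Necessity and uniqueness)}\label{lem:unique}
\begin{enumerate}
\item[(a)] Every Nash strategy is stationary and satisfies $|K(s)|\le C(T-s)$. If it is attenuating, its cost operators are strongly regular.
\item[(b)] If a pair is stationary on $[t,T]$ and $\mathbb B(P)^{-1}$ is bounded there, it is the only stationary pair on $[t,T]$.
\end{enumerate}
\end{lem}
\begin{pf}
(a) Let $x^*$ be the equilibrium state from a deterministic $\xi$ at time $t$. Take $u=Kx+\epsilon h$ with $h$ deterministic. By Proposition~\ref{prop:known}(a), $J_2$ changes by
\[
2\epsilon\int_t^T\langle h,\mathcal N_2\,\mathbb Ex^*\rangle ds+O(\epsilon^2).
\]
Hence $\mathcal N_2(s)\mathbb Ex^*(s)=0$ for a.e.\ $s>t$. One null set serves for all rational $t$ and all $\xi$ in a countable dense set. Letting $t\uparrow s$ gives $\mathbb Ex^*(s)\to\xi$, so $\mathcal N_2=0$. The same argument gives $\mathcal N_1=0$. The mild equation yields $P=O(T-s)$, and \eqref{eq:stat} transfers this bound to $K$. If the strategy is attenuating, both $L$ and $\bar L$ are best responses to $K$, so $P_1=\bar P_1$.

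(b) Let $(\tilde K,\tilde L)$ be another stationary pair. Subtracting the two copies of \eqref{eq:block} gives $|\tilde K-K|+|\tilde L-L|\le C|\tilde P-P|$. Subtracting the mild equations then gives $|\tilde P-P|(s)\le C\int_s^T|\tilde P-P|\,dr$, and Gronwall's inequality applies.
\end{pf}

\subsection{Small Extensions}

\begin{defn}\label{def:ext}
An \emph{$\varepsilon$-extension} of $\Sigma$ is a plant with state $(x,\eta)$, control $(u,u')$, disturbance $(v,w)$ and output $(Mx,y,u,u')$, such that $x$ obeys \eqref{eq:plant} and
\begin{equation}\label{eq:small}
\|y\|^2\le\varepsilon^2\big(\|\xi\|^2+\|u\|^2+\|u'\|^2+\|v\|^2+\|w\|^2\big)
\end{equation}
for all inputs, whenever $x(0)=\xi$ and $\eta(0)=0$. The auxiliary inputs $u'$ and $w$ may be absent.
\end{defn}

Thus neither $\eta$ nor the auxiliary inputs act on the plant. They play the role of the state and input modes discarded in a Galerkin projection. Such an extension is harmless for the two separate design problems. The optimal LQ cost changes by $O(\varepsilon^2)\|\xi\|^2$. The feedback $u=Kx$, $u'=0$ has an induced norm $\hat\gamma$ in the extension with
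\begin{equation}\label{eq:robust}
\hat\gamma^2\le\|\mathcal L_K\|^2+\varepsilon^2(1+\|\mathcal L_K\|^2),
\end{equation}
because $\|u\|\le\|\mathcal L_K\|\,\|v\|$.

\section{Amplification by Fast Modes}

This section is deterministic and finite-dimensional. Riccati equations are written in the backward time $\tau=T-s$.

\subsection{Games with Conjectured Reactions}

Let $\mathbf u\in\mathbb R^m\times\mathbb R^m$ collect a control and $\gamma$ times a disturbance. Put $E_1=\diag(1,-1)$ and $E_2=\diag(1,0)$. A \emph{configuration} is a triple
\[
\theta=(D,\omega_1,\omega_2),\qquad D\in\mathbb R^{1\times2},\quad\omega_1=(b,d)^\top,\quad\omega_2=(a,c)^\top.
\]
It is \emph{regular} if the $2\times2$ matrix $\mathbb B_\theta$ with rows $\omega_i^\top(E_i+D^\top D)$ is invertible. Scalar entries act on $\mathbb R^m$ as multiples of the identity.

Let $\mathcal D=(\mathsf A,\mathsf B,\mathsf M,\mathsf Q,\mathsf R)$ be smooth matrix functions of $\tau$, with $\mathsf Q$ and $\mathsf R$ symmetric. For regular $\theta$, let $\mathcal G(\theta,\mathcal D)$ denote the system
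\begin{align}
P_i'&=\He[P_i(\mathsf A+\mathsf{BF})]+\mathsf Q+\mathsf R_i(P)+\mathsf F^\top E_i\mathsf F+\mathsf Y^\top\mathsf Y,\qquad P_i(0)=0,\label{eq:G1}\\
0&=\omega_i^\top(\mathsf B^\top P_i+E_i\mathsf F+D^\top\mathsf Y),\qquad i=1,2,\label{eq:G2}
\end{align}
where $\mathsf Y=\mathsf M+D\mathsf F$, $\mathsf R_1=P_1\mathsf RP_1$ and $\mathsf R_2=\He(P_2\mathsf RP_1)$. Regularity makes $\mathsf F$ an affine function of $P$. The \emph{outcome} from $\xi$ is $(x,\mathbf u,P_1x)$, where in forward time
\[
\dot x=(\mathsf A+\mathsf{BF}+\mathsf RP_1)x,\qquad x(0)=\xi,\qquad\mathbf u=\mathsf Fx.
\]

Let $\theta_0$ be given by $D=0$, $a=d=1$ and $b=c=0$. Then $\mathcal G(\theta_0,\mathcal D)$ is the coupled Riccati system \eqref{eq:lyap}--\eqref{eq:stat} of a noise-free plant with state weight $\mathsf Q+\mathsf M^\top\mathsf M$. The term $\mathsf R=\gamma^{-2}\mathsf C\mathsf C^\top$ accounts for a further disturbance $v$, entering through $\mathsf C$, after elimination of $v=\gamma^{-2}\mathsf C^\top P_1x$. For general $\theta$, player $i$ optimizes as if its own move shifted both inputs in the direction $\omega_i$.

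Given $\delta\in\mathbb R^{1\times2}$ and $\lambda>0$, we append the mode $\dot\zeta=\lambda(\mathbf u-\zeta)$ and add $\delta\zeta$ to the output. The resulting data are
\[
\mathcal D^{\delta,\lambda}=\Big(\diag(\mathsf A,-\lambda I),\ \begin{pmatrix}\mathsf B\\\lambda I\end{pmatrix},\ (\mathsf M,\delta),\ \diag(\mathsf Q,0),\ \diag(\mathsf R,0)\Big).
\]

We use Tikhonov's theorem in the following form \cite[Ch.~1]{KKO}. Consider $X'=f(\tau,X,Z,\mu)$, $\mu Z'=g(\tau,X,Z,\mu)$, with smooth $f,g$ and fixed initial values. Suppose that:
\begin{itemize}
\item at $\mu=0$, $g$ has a smooth root $Z=h(\tau,X)$ at which $\partial_Zg$ is Hurwitz;
\item the reduced equation $X'=f(\tau,X,h,0)$ has a solution $\bar X$ on $[0,T]$;
\item the solution $Z_0$ of $Z_0'=g(0,X(0),Z_0,0)$, $Z_0(0)=Z(0)$, tends to $h(0,X(0))$.
\end{itemize}
Then for small $\mu>0$ the solution exists on $[0,T]$, and uniformly on that interval
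\[
X=\bar X+o(1),\qquad Z=h(\tau,\bar X)+Z_0(\tau/\mu)-h(0,X(0))+o(1).
\]

\begin{lem}\textit{(Elimination of one fast mode)}\label{lem:mode}
Fix $m$. There are an open set $\mathcal O$ containing $(\theta,0)$ for every regular $\theta$, and a smooth map $\Psi$ from $\mathcal O$ to regular configurations, with the following properties.
\begin{enumerate}
\item[(a)] $\mathcal O$ and $\Psi$ do not depend on the data, and
\[
\Psi(\theta,\delta)=(D+\delta,\Xi\omega_1,\Xi\omega_2),\qquad\Xi=I+\Phi(\theta,\delta)+O(|\delta|^2).
\]
Here the $2\times2$ matrix $\Phi$ solves $\omega_i^\top[(E_i+D^\top D)\Phi+D^\top\delta]=0$, $i=1,2$.
\item[(b)] If $\mathcal G(\Psi(\theta,\delta),\mathcal D)$ has a solution on $[0,T]$, then so does $\mathcal G(\theta,\mathcal D^{\delta,\lambda})$ for all large $\lambda$. As $\lambda\to\infty$, the upper left blocks of the latter solution converge uniformly to the former. Its outcome from $(\xi,0)$, with the $\zeta$-components deleted, converges in $L^2$ to the former outcome from $\xi$.
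\end{enumerate}
\end{lem}
\begin{pf}
\textbf{Step 1: scaled equations.}
Put $\mu=1/\lambda$ and write the unknowns as
\[
\begin{pmatrix}P_i&\mu\mathsf N_i^\top\\\mu\mathsf N_i&\mu\mathsf G_i\end{pmatrix},\qquad(\mathsf F_x,\mathsf F_\zeta),\qquad
\mathsf Y_x=\mathsf M+D\mathsf F_x,\quad\mathsf Y_\zeta=\delta+D\mathsf F_\zeta.
\]
Up to polynomial terms divisible by $\mu$ on the right, \eqref{eq:G1}--\eqref{eq:G2} become
\begin{align}
0&=\omega_i^\top(\mathsf B^\top P_i+\mathsf N_i+E_i\mathsf F_x+D^\top\mathsf Y_x),\label{eq:s1}\\
0&=\omega_i^\top(\mathsf G_i+E_i\mathsf F_\zeta+D^\top\mathsf Y_\zeta),\label{eq:s2}\\
P_i'&=\He[P_i(\mathsf A+\mathsf{BF}_x)+\mathsf N_i^\top\mathsf F_x]+\mathsf Q+\mathsf R_i(P)+\mathsf F_x^\top E_i\mathsf F_x+\mathsf Y_x^\top\mathsf Y_x,\label{eq:s3}\\
\mu\mathsf N_i'&=-\mathsf N_i+\mathsf F_\zeta^\top(\mathsf N_i+\mathsf B^\top P_i+E_i\mathsf F_x)+\mathsf G_i\mathsf F_x+\mathsf Y_\zeta^\top\mathsf Y_x,\label{eq:s4}\\
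\mu\mathsf G_i'&=-2\mathsf G_i+\He(\mathsf G_i\mathsf F_\zeta)+\mathsf F_\zeta^\top E_i\mathsf F_\zeta+\mathsf Y_\zeta^\top\mathsf Y_\zeta.\label{eq:s5}
\end{align}
All initial values are zero.

\smallskip\noindent\textbf{Step 2: the boundary layer.}
By \eqref{eq:s2}, $\mathsf F_\zeta$ and $\mathsf Y_\zeta$ are linear in $(\mathsf G,\delta)$. So the right side of \eqref{eq:s5} is $-2\mathsf G$ plus a quadratic function of $(\mathsf G,\delta)$. The right side of \eqref{eq:s4} is affine in $\mathsf N$, with linear part $-I+O(|\mathsf G|+|\delta|)$. Neither the quadratic function nor this linear part involves the data.

For small $\delta$, locally uniformly in $\theta$, a small ball about $\mathsf G=0$ is therefore invariant under the layer equation. It is attracted to a root $\mathsf G=O(|\delta|^2)$ that is smooth in $(\theta,\delta)$. On this ball $|\mathsf F_\zeta|\le\frac14$, and \eqref{eq:s4} is uniformly contracting in $\mathsf N$. Hence the layer system has a smooth root with a block triangular Hurwitz Jacobian, and this root attracts the initial value.

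The root $\mathsf G$ is the tensor product of the root for $m=1$ with $I_m$. So the corresponding $\mathsf F_\zeta$ is a $2\times2$ matrix, and \eqref{eq:s2} gives $\mathsf F_\zeta=\Phi+O(|\delta|^2)$. Define $\Xi=(I-\mathsf F_\zeta)^{-1}$, and shrink $\mathcal O$ so that $\Psi$ takes regular values. This proves (a).

\smallskip\noindent\textbf{Step 3: the reduced equation.}
At the root consider the quadratic form
\[
\begin{aligned}
h_i(x,\zeta,\mathbf u)={}&2x^\top P_i(\mathsf Ax+\mathsf B\mathbf u)+2(\mathsf N_ix+\mathsf G_i\zeta)^\top(\mathbf u-\zeta)\\
&+x^\top(\mathsf Q+\mathsf R_i)x+\mathbf u^\top E_i\mathbf u+|\mathsf Mx+D\mathbf u+\delta\zeta|^2
\end{aligned}
\]
and the subspace $\Gamma=\{\mathbf u=\mathsf F_xx+\mathsf F_\zeta\zeta\}$. Equations \eqref{eq:s3}--\eqref{eq:s5} with $\mu=0$ say that $h_i=x^\top P_i'x$ on $\Gamma$. In particular, the derivative of $h_i$ along $(0,y,\mathsf F_\zeta y)$ vanishes on $\Gamma$ for every $y$. Equations \eqref{eq:s1}--\eqref{eq:s2} say that its derivative along $(0,0,\omega_ik)$ vanishes on $\Gamma$ for every $k\in\mathbb R^m$. Take $y=\Xi\omega_ik$ and add the two directions. Their sum is $(0,y,y)$.

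Now put $\mathsf F=\Xi\mathsf F_x$. The point $(x,\mathsf Fx,\mathsf Fx)$ lies on $\Gamma$. The second term of $h_i$ vanishes identically on the line through this point in the direction $(0,y,y)$. Evaluating $h_i$ at the point gives \eqref{eq:G1} for $\Psi(\theta,\delta)$. Differentiating along the line gives \eqref{eq:G2} for $\Psi(\theta,\delta)$. The reduced equation is therefore $\mathcal G(\Psi(\theta,\delta),\mathcal D)$. Tikhonov's theorem yields solvability and convergence of $P$.

\smallskip\noindent\textbf{Step 4: outcomes.}
The same theorem shows that $\mathsf N,\mathsf G$ and the gains are bounded, that $|\mathsf F_\zeta|\le\frac12$ for small $\mu$, and that the gains converge locally uniformly on $\{s<T\}$ to continuous limits. From $\mu\dot\zeta=-\zeta+\mathsf F_xx+\mathsf F_\zeta\zeta$ and $\zeta(0)=0$ we get $|\zeta(s)|\le2\sup_{[0,s]}|\mathsf F_xx|$. Hence the states $x$ are bounded and equi-Lipschitz. Along any subsequence on which $x$ converges uniformly, $\zeta$ and $\mathbf u$ converge boundedly on $(0,T)$ to $\mathsf Fx$. The limit solves the reduced closed-loop equation, so the whole family converges. Finally, $\mu\mathsf N_1^\top\zeta\to0$, which gives convergence of the third component of the outcome.
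\end{pf}

\subsection{Accumulation Along Small Loops}

\begin{lem}\textit{(Reaching a rigid configuration)}\label{lem:loop}
For every $\sigma\in(0,\frac12)$ there is a finite chain $\theta_j=\Psi(\theta_{j-1},\delta_j)$, $1\le j\le k$, starting at $\theta_0$, such that $|D_j|<\sigma$ for all $j$ and $\theta_k$ satisfies
\begin{equation}\label{eq:rigid}
|a|<\sigma|D\omega_2|,\qquad|b|+|D\omega_1|<\sigma|d|.
\end{equation}
\end{lem}
\begin{pf}
\textbf{Step 1: a differential constraint.}
By Lemma~\ref{lem:mode}(a), $\Psi$ is a consistent one-step scheme for the equation $\omega_j'=\Phi(\theta,D')\omega_j$, driven by a path $D$. Let $\theta(\cdot)$ be a piecewise smooth solution in the regular set, and take the $\delta_j$ to be the increments of $D$ over a partition that contains the corners. The local error is quadratic in the step, and $\Psi(\cdot,\delta)$ has local Lipschitz constant $1+O(|\delta|)$. Thus the chain converges uniformly to the curve as the mesh tends to zero. All the required inequalities are strict, so it suffices to construct such a curve.

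Since $\mathbb B_\theta$ is invertible, the equation is equivalent to
\[
\omega_i^\top E_i\omega_j'+(D\omega_i)(D\omega_j)'=0,\qquad i,j=1,2.
\]
Put $f_1=b+\mathrm iD\omega_1$ and $f_2=a+\mathrm iD\omega_2$, regarded as vectors of the Euclidean plane. The four conditions become
\[
\langle f_2,f_2'\rangle=\langle f_2,f_1'\rangle=0,\qquad\langle f_1,f_1'\rangle=dd',\qquad\langle f_1,f_2'\rangle=dc'.
\]
They hold if
\begin{equation}\label{eq:curve}
f_2=e^{\mathrm i\vartheta},\quad f_1=(p+\mathrm iq)e^{\mathrm i\vartheta},\quad d=\sqrt{1+p^2+q^2},\quad p'=q\vartheta',\quad c'=p'/d.
\end{equation}
Here $\vartheta$ and $q$ are free, and $\theta_0$ corresponds to $\vartheta=q=p=c=0$. If $ad-bc\ne0$, the row $D$ is recovered from
\begin{equation}\label{eq:D}
D=\frac{(d\operatorname{Im}f_2-c\operatorname{Im}f_1,\ a\operatorname{Im}f_1-b\operatorname{Im}f_2)}{ad-bc}.
\end{equation}
Moreover,
\[
\mathbb B_\theta\,(\omega_1,\omega_2)=\begin{pmatrix}-1&p-cd\\p&1\end{pmatrix},
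\]
so the configuration is regular when $1+p^2-pcd\ne0$.

\smallskip\noindent\textbf{Step 2: making $c$ large.}
Fix $N>0$. Let $(\vartheta,q)$ run along the closed polygon
\[
(0,0)\to(0,h)\to(2h,h)\to(2h,2h)\to(h,2h)\to(h,0)\to(0,0).
\]
Then $p$ rises to $2h^2$ on the second edge, returns to $0$ on the fourth, and is constant elsewhere. One circuit increases $c$ by
\[
\psi(h)=\int_0^{2h^2}\big[(1+p^2+h^2)^{-1/2}-(1+p^2+4h^2)^{-1/2}\big]dp>0.
\]
The function $\psi$ is continuous and tends to zero with $h$. So there are arbitrarily small $h$ for which $N/\psi(h)$ is an integer. After that many circuits, $(\vartheta,q,p,c)=(0,0,0,N)$. Throughout the circuits, $\vartheta,q,p=O(h)$ and $0\le c\le N+2h^2$. As $h\to0$ with $N$ fixed, we therefore have, uniformly,
\[
ad-bc\to1,\qquad1+p^2-pcd\to1,\qquad D\to0.
\]

\smallskip\noindent\textbf{Step 3: the final arc.}
Choose $\vartheta_*\in(0,\pi/2)$ with $\cot\vartheta_*<\sigma$. Continue the curve by letting $\vartheta$ increase from $0$ to $\vartheta_*$ with $q=(\sin\vartheta)/N$. Then
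\[
p=\frac{1-\cos\vartheta}{N},\qquad f_1=\frac{e^{\mathrm i\vartheta}-1}{N},\qquad d=1+O(N^{-2}),\qquad c=N+O(N^{-1}).
\]
It follows that $ad-bc=1+O(N^{-2})$ and $1+p^2-pcd=\cos\vartheta+O(N^{-2})$. By \eqref{eq:D}, $D=O(N^{-1})$. At the endpoint, $a/(D\omega_2)=\cot\vartheta_*$ and $|b|+|D\omega_1|=O(N^{-1})$. Choose first $N$ large and then $h$ small.
\end{pf}

\begin{proposition}\textit{(Realization by a small filter)}\label{prop:filter}
Take the chain of Lemma~\ref{lem:loop}, and suppose that $\mathcal G(\theta_k,\mathcal D)$ is solvable on $[0,T]$. Append the modes
\begin{equation}\label{eq:filter}
\dot\zeta_j=\lambda_j(\mathbf u-\zeta_j),\qquad\Delta\mathbf u=\sum_{j=1}^k\delta_j\zeta_j,
\end{equation}
and replace the output $\mathsf Mx$ by $\mathsf Mx+\Delta\mathbf u$. For suitable $\lambda_1>\dots>\lambda_k>0$, the true Nash system of the enlarged plant is solvable on $[0,T]$. Its $x$-blocks and outcomes are as close as desired to those of $\mathcal G(\theta_k,\mathcal D)$, in the sense of Lemma~\ref{lem:mode}(b). Moreover, $\|\Delta\|\le2\sigma$ from zero initial modes.
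\end{proposition}
\begin{pf}
Put $\mathcal D_k=\mathcal D$ and $\mathcal D_{j-1}=\mathcal D_j^{\delta_j,\lambda_j}$. Choose $\lambda_k,\lambda_{k-1},\dots,\lambda_1$ in this order, each sufficiently large. Lemma~\ref{lem:mode}(b) passes from $\mathcal G(\theta_j,\mathcal D_j)$ to $\mathcal G(\theta_{j-1},\mathcal D_{j-1})$, and the last system is $\mathcal G(\theta_0,\mathcal D_0)$.

At a frequency $\varpi\ne0$ put $r(\lambda)=\lambda/(\lambda+\mathrm i\varpi)$, and let $\lambda_{k+1}=0$. Since $D_j=\delta_1+\dots+\delta_j$, summation by parts gives
\[
\Big|\sum_j\delta_jr(\lambda_j)\Big|=\Big|\sum_jD_j\big[r(\lambda_j)-r(\lambda_{j+1})\big]\Big|
\le\sigma\int_0^\infty\frac{|\varpi|\,d\lambda}{\lambda^2+\varpi^2}=\frac{\pi\sigma}2.
\]
Plancherel's theorem completes the proof.
\end{pf}

We shall apply this with $\mathsf B=(\mathsf B_u,0)$. Writing $\mathsf F_u,\mathsf F_w$ for the two block rows of $\mathsf F$, condition \eqref{eq:G2} at $\theta_k$ then becomes
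\begin{equation}\label{eq:rigidFOC}
\mathsf Y=-\frac{a}{D\omega_2}(\mathsf B_u^\top P_2+\mathsf F_u),\qquad
\mathsf F_w=\frac bd(\mathsf B_u^\top P_1+\mathsf F_u)+\frac{D\omega_1}d\,\mathsf Y.
\end{equation}
By \eqref{eq:rigid}, all three scalar coefficients are smaller than $\sigma$ in modulus.

\subsection{The Amplifier}

\begin{proposition}\textit{(A small system with a large Nash cost)}\label{prop:amp}
Let $0<\varepsilon<1$ and $\kappa\ge1$. There is a system with $m=1$ and state $\eta=(\phi,\zeta_1,\dots,\zeta_k)$, consisting of \eqref{eq:filter} and
\[
\dot\phi=-\phi,\qquad y=\varepsilon\phi+\Delta\mathbf u,\qquad\|\Delta\|\le\varepsilon,
\]
whose Nash system has a solution $\Pi=(\Pi_1,\Pi_2)$ on $[0,T]$. In forward time, the $(\phi,\phi)$ entries $\rho_i$ of $\Pi_i$ satisfy
\begin{equation}\label{eq:rho}
\rho_2(s)\ge\rho_1(s)\ge\tfrac12e^{-2T}\varepsilon^2(T-s)\quad\text{on }[0,T],\qquad
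\rho_1(s)\ge\kappa\quad\text{for }s\le T-1/\kappa.
\end{equation}
\end{proposition}
\begin{pf}
Take $\mathsf A=-1$, $\mathsf M=\varepsilon$, and $\mathsf B$, $\mathsf Q$, $\mathsf R$ equal to zero. In $\mathcal G(\theta_k,\mathcal D)$ the gain is then constant, and \eqref{eq:rigidFOC} gives $|\mathsf Y|\le\sigma|\mathsf F_u|$ and $|\mathsf F_w|\le\sigma|\mathsf F_u|$. Hence $\varepsilon=|\mathsf Y-D\mathsf F|\le3\sigma|\mathsf F_u|$, and
\[
P_1'+2P_1=\mathsf F_u^2-\mathsf F_w^2+\mathsf Y^2\ge\frac{\varepsilon^2}{12\sigma^2}.
\]
Choose $\sigma\le\varepsilon/2$ so small that $P_1\ge\kappa+1$ for $\tau\ge1/\kappa$. Proposition~\ref{prop:filter} gives the system and the last bound in \eqref{eq:rho}.

The difference $\rho_2-\rho_1$ is the weighted equilibrium disturbance energy, so it is nonnegative. Now start at time $s$ with $\phi=1$ and $\zeta_j=0$. Let the controller use its Nash feedback and let the disturbance be zero. Denote the resulting control by $u'$. The Nash inequality gives $\rho_1(s)\ge\|y\|^2+\|u'\|^2$. Since $\varepsilon\|\phi\|\le\|y\|+\varepsilon\|u'\|$, we obtain $2\rho_1(s)\ge\varepsilon^2\|\phi\|^2\ge\varepsilon^2e^{-2T}(T-s)$.
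\end{pf}

\section{Realization of Prescribed Nash Controllers}

\subsection{Exact Characterization}

The feedbacks that will occur form the set
\[
\mathcal K_\gamma=\Big\{K:\ \|\mathcal L_K\|<\gamma,\ \operatorname*{ess\,sup}_s\frac{|K(s)|}{T-s}<\infty\Big\}.
\]

\begin{rem}\label{rem:cut}
The terminal condition is a mild one. If $\|\mathcal L_K\|<\gamma$, then $K\mathbf 1_{[0,T-h]}\in\mathcal K_\gamma$ for small $h$. Indeed, the two closed loops agree up to time $T-h$, and by \eqref{eq:state} the output energy after that time is at most $Ch\|v\|^2$. Thus $\mathcal K_\gamma$ is nonempty exactly when $\gamma>\inf_K\|\mathcal L_K\|$. We then call the plant \emph{$H_\infty$-feasible}.
\end{rem}

\begin{lem}\textit{(Penalized equations)}\label{lem:pen}
Let $K\in\mathcal K_\gamma$. There are $C,\beta_0>0$, depending only on $\Sigma$, $T$, $\gamma$ and $K$, with the following property. Let $0\le\rho_1\le\rho_2$ be bounded measurable functions such that $\beta(s)=(T-s)/\rho_2(s)$ is bounded and $\|\beta\|\le\beta_0$. Then there are a gain $K_0$ and a mild solution $P$ with forcing
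\begin{equation}\label{eq:pen}
\mathfrak R_i^\rho=\mathfrak R_i+\rho_i(K-K_0)^*(K-K_0),\qquad L=L(P_1),
\end{equation}
such that $\mathcal N_1=0$ and $\mathcal N_2+\rho_2(K-K_0)=0$. They satisfy
\[
|K_0-K|\le C\beta,\qquad|P-\bar P|\le C\|\beta\|(T-s),\qquad\Lambda(P_1)\ge C^{-1}I.
\]
If also $\rho_2\ge\kappa$ for $s\le T-1/\kappa$, with $\kappa\ge C$, then $\mathbb B(P)+\diag(\rho_2I,0)$ has a bounded inverse.
\end{lem}
\begin{pf}
Choose $r>0$ so that $\Lambda(P_1)$ is uniformly positive on the tube $|P-\bar P(s)|\le r(T-s)$. On this tube substitute $L=L(P_1)$, which makes $\mathcal N_1=0$. Then $\mathfrak R_i$ and $\mathcal N_2$ are Lipschitz functions of $P$. Both $K$ and $\bar P$ are $O(T-s)$, so $|\mathcal N_2(P)|\le C(T-s)$ on the tube.

Consider the forcing
\[
\mathfrak R_i(P)+\rho_i\rho_2^{-2}\,\mathcal N_2(P)^*\mathcal N_2(P).
\]
Its second term has norm at most $C(T-s)\beta(s)$ and Lipschitz constant at most $C\beta(s)$. Without that term, $\bar P$ is an exact solution. Apply Lemma~\ref{lem:pert} with $P^0=\bar P$, $\chi=T-s$, $\ell=C(1+\beta)$ and $e=C\|\beta\|$. For small $\beta_0$ it gives $P$ and its bound. Now define $K_0=K+\mathcal N_2(P)/\rho_2$.

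For the last assertion, the Schur complement of $\Lambda(P_1)$ in the block is
\[
(1+\rho_2)I+B_2^*P_2B_2+B_2^*P_2C_2\Lambda(P_1)^{-1}C_2^*P_1B_2.
\]
The last two terms have total norm at most $C'(T-s)$. If $\kappa\ge2C'\max(1,T)$, this is at most $(1+\rho_2)/2$, both for $s\le T-1/\kappa$ and for $s>T-1/\kappa$. A Neumann series inverts the complement.
\end{pf}

\begin{thm}\textit{(Characterization of the Nash controllers)}\label{thm:main}
For a plant $\Sigma$ and a gain $K$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] $K\in\mathcal K_\gamma$.
\item[(ii)] For every $\varepsilon>0$, some $\varepsilon$-extension of $\Sigma$ has exactly one Nash strategy on $[0,T]$. This strategy is attenuating, and its $U$-component is the feedback $u=K(s)x$.
\item[(iii)] Some extension of $\Sigma$, of any size, has an attenuating Nash strategy whose $U$-component is $u=K(s)x$.
\end{enumerate}
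In (ii), the auxiliary inputs take values in $U$, and $\eta$ consists of finitely many copies of $U$ with constant negative drift eigenvalues. The $x$-blocks of the equilibrium cost operators can be taken within $\varepsilon$ of $\bar P$.
\end{thm}
\begin{pf}
Clearly (ii) implies (iii). Assume (iii). Lemma~\ref{lem:unique}(a), applied to the extension, gives $K=O(T-s)$. For $w=0$ and zero initial state, $\mathcal L_Kv$ is a component of the extended output. Hence $\|\mathcal L_K\|<\gamma$, which proves (i). It remains to prove that (i) implies (ii). We construct a $C\varepsilon$-extension, with $C$ independent of $\varepsilon\in(0,1)$.

\smallskip\noindent\textbf{Step 1: choice of the weights.}
Take the amplifier of Proposition~\ref{prop:amp}. By \eqref{eq:rho}, the function $\beta=(T-s)/\rho_2$ is bounded, and
\[
\|\beta\|^2\le\frac{T^3}{\kappa^2}+\frac{4e^{4T}}{\kappa\varepsilon^4}.
\]
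For fixed $\varepsilon$ this tends to zero as $\kappa\to\infty$. Choose $\kappa$ so large that every conclusion of Lemma~\ref{lem:pen} holds, $|P-\bar P|\le\varepsilon$, and $\int_0^T|K_0-K|^2ds\le1$.

\smallskip\noindent\textbf{Step 2: the extension.}
Tensor the amplifier with $I_U$ and drive its slow mode through the noise:
\begin{equation}\label{eq:extension}
\begin{aligned}
d\phi&=-\phi\,ds+(u-K_0x)\,dW,\\
d\zeta_j&=\lambda_j\big[(u',\gamma w)^\top-\zeta_j\big]ds,\qquad y=\varepsilon\phi+\textstyle\sum_j\delta_j\zeta_j.
\end{aligned}
\end{equation}
Together with \eqref{eq:plant}, this is a plant in the sense of Assumption~\ref{as:1}. If $\eta(0)=0$, It\^o's isometry gives $\|\phi\|\le\|u-K_0x\|$. Therefore
\[
\|y\|\le\varepsilon\Big[\|u\|+\Big(\int_0^T|K_0|^2ds\Big)^{1/2}\sup_s\big(\mathbb E|x(s)|^2\big)^{1/2}+\|(u',\gamma w)\|\Big].
\]
By \eqref{eq:state}, this is \eqref{eq:small} with $C\varepsilon$ in place of $\varepsilon$.

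\smallskip\noindent\textbf{Step 3: the equilibrium.}
Let $u=Kx$ and $v=L(P_1)x$. Let $u'$ and $w$ be given by the Nash feedbacks of the amplifier, acting on $\eta$. Put $\hat P_i=\diag(P_i,\Pi_i\otimes I_U)$, and let $g:U\to U^{2k+1}$ be the inclusion of the $\phi$-coordinate. The closed-loop drift and the running weights are block diagonal. The closed-loop diffusion is
\[
\hat G=\begin{pmatrix}G&0\\g(K-K_0)&0\end{pmatrix},\qquad
\hat G^*\hat P_i\hat G=\diag\big(G^*P_iG+\rho_i(K-K_0)^*(K-K_0),\,0\big).
\]
So the extended equations \eqref{eq:lyap} split into \eqref{eq:pen} and the equations of the amplifier. Hence $\hat P$ is the pair of cost operators.

The extended conditions \eqref{eq:stat} split in the same way. For $u$ the condition is $\mathcal N_2+\rho_2(K-K_0)=0$, and for $v$ it is $\mathcal N_1=0$. For $u'$ and $w$ the conditions are those of the amplifier. All of them hold. The extended disturbance weight is $\diag(\Lambda(P_1),\gamma^2I)$. By Proposition~\ref{prop:known}(c), the pair is an attenuating Nash strategy.

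\smallskip\noindent\textbf{Step 4: uniqueness.}
The extended feedback block is the direct sum of $\mathbb B(P)+\diag(\rho_2I,0)$ on $(u,v)$ and $\diag(I,\gamma^2I)$ on $(u',w)$. It has a bounded inverse by Lemma~\ref{lem:pen}. Lemma~\ref{lem:unique} excludes every other Nash strategy.
\end{pf}

\begin{rem}
At every $H_\infty$-feasible level, an arbitrarily small extension thus makes the coupled Riccati equations globally solvable. The resulting controller carries no information about $H_2$ performance. By Remark~\ref{rem:cut} and \eqref{eq:state}, the nominal costs $J_2(0,\xi;Kx,0)$ of the controllers in (ii) are dense in the set of nominal costs of all attenuating gains. They approach the constrained infimum, and every other attainable value as well.
\end{rem}

\subsection{Nonexistence and Modal Truncations}

\begin{cor}\textit{(Unsolvable games are dense)}\label{cor:none}
For all $\gamma,\varepsilon>0$, every plant has an $\varepsilon$-extension with no attenuating Nash strategy. Equivalently, its coupled Riccati equations have no strongly regular solution on $[0,T]$. If the plant is $H_\infty$-feasible and $\varepsilon$ is small, the extension is $H_\infty$-feasible too.
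\end{cor}
\begin{pf}
Let $h$ be as in Proposition~\ref{prop:known}(d), and take a scalar amplifier with $\kappa>\max(\gamma^2,1/h)$. Give it the inputs $(u',\gamma w)$, and let
\[
d\phi=-\phi\,ds+w_0\,dW,
\]
where $w_0$ is a second auxiliary disturbance. Its direct sum with $\Sigma$ is a $C\varepsilon$-extension.

Let $t_0\in(T-h,T)$ be the largest time at which $\rho_1=\gamma^2$, and let $t>t_0$. On $[t,T]$, the direct sum of the two stationary pairs, with zero gain for $w_0$, is stationary. Its feedback block has a bounded inverse, and the entry belonging to $w_0$ is $\gamma^2-\rho_1$. By Lemma~\ref{lem:unique}, an attenuating Nash strategy would coincide with this pair on $(t_0,T]$, and $\gamma^2-\rho_1$ would be uniformly positive there. This contradicts continuity at $t_0$. The last assertion follows from \eqref{eq:robust}.
\end{pf}

\begin{cor}\textit{(Prescribed controllers along convergent truncations)}\label{cor:galerkin}
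Let $K_j\in\mathcal K_\gamma$ with $\gamma_1=\sup_j\|\mathcal L_{K_j}\|<\gamma$, and let $\varepsilon_j>0$. There are plants $\Sigma=\Sigma_0,\Sigma_1,\Sigma_2,\dots$ such that $\Sigma_j$ is an $\varepsilon_j$-extension of $\Sigma_{j-1}$ and has a unique Nash strategy for each $j\ge1$. This strategy is attenuating and has $u=K_j(s)x$.
\end{cor}
\begin{pf}
Decrease the $\varepsilon_j$ until $(1+\gamma^2)\sum_j\varepsilon_j^2<\gamma^2-\gamma_1^2$. Inductively, $\Sigma_{j-1}$ is a $(\sum_{i<j}\varepsilon_i^2)^{1/2}$-extension of $\Sigma$. By \eqref{eq:robust}, the feedback $u=K_jx$ with all auxiliary controls equal to zero belongs to the set $\mathcal K_\gamma$ of $\Sigma_{j-1}$. Apply Theorem~\ref{thm:main} to that plant and that feedback.
\end{pf}

Each $\Sigma_{j-1}$ is the projection of $\Sigma_j$ that deletes the new modes. The maps from initial state and inputs to the appended outputs converge in operator norm, as fast as we like. If $\Sigma$ is finite-dimensional, so is every $\Sigma_j$. Norm convergence of the models, together with unique solvability of every truncated game, therefore does not imply convergence of the Nash controllers.

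\subsection{Extensions Without Auxiliary Inputs}

\begin{thm}\textit{(Realization with the original inputs)}\label{thm:same}
Suppose that $\dim U\le\dim V$, and let $K$ be any gain with $\|\mathcal L_K\|<\gamma$. For every $\varepsilon>0$ there is a time-varying $\varepsilon$-extension without auxiliary inputs that has exactly one Nash strategy. This strategy is attenuating, and its control gain satisfies
\[
|\hat K(s)-(K(s),0)|\le\varepsilon\qquad\text{for }s\le T-\varepsilon.
\]
\end{thm}
\begin{pf}
By Remark~\ref{rem:cut} we may assume that $K\in\mathcal K_\gamma$. Let $\iota:U\to V$ be an isometry. Write the amplifier, tensored with $I_U$, as $\dot\eta=\mathsf A\eta+\mathsf B\mathbf u$, $y=\mathsf M\eta$. Apply Lemma~\ref{lem:pen} with the \emph{constant} weights $\rho_i(0)\ge\kappa$. For large $\kappa$ it gives $K_0$ and $P$ with $\int_0^T|K_0-K|^2ds\le1$.

We now compress the amplifier into the interval $I_\nu=[T-T/\nu,T]$. Set
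\[
\begin{aligned}
d\eta&=g(u-K_0x)\,dW,& y&=0&&\text{before }I_\nu,\\
d\eta&=\big[\nu\mathsf A\eta+\sqrt\nu\,\mathsf B(u,\gamma\iota^*v)^\top\big]ds,&y&=\sqrt\nu\,\mathsf M\eta&&\text{on }I_\nu.
\end{aligned}
\]
The rescaling preserves $L^2$ norms. As in Step~2 above, this is a $C\varepsilon$-extension for every $\nu$. We use the semigroup $\diag(S,I)$. Put
\[
\Pi^\nu(s)=\Pi\big(\max\{0,T-\nu(T-s)\}\big)\otimes I_U,\qquad P^0_i=\diag(P_i,\Pi_i^\nu).
\]
This pair is the mild solution with the fixed forcing $\diag(\mathfrak R_i^\rho(P),-\dot\Pi_i^\nu)$. Let $\hat{\mathfrak R}$ be the forcing of the extended game, with the gains obtained from \eqref{eq:block}. All constants below are independent of $\nu$.

Before $I_\nu$, the feedback block at $P^0$ is $\mathbb B(P)+\diag(\rho_2I,0)$. On a tube of small fixed radius about $P^0$ it has a bounded inverse, and $\hat{\mathfrak R}$ is $C$-Lipschitz. The computation in Step~3 above shows that the control gain at $P^0$ is $(K,0)$, and that $\hat{\mathfrak R}(P^0)$ equals the fixed forcing.

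On $I_\nu$ we have $P=O(1/\nu)$, and $\eta$ has no diffusion. On a small tube the block is therefore close to $\diag(I,\gamma^2I)$. The gains and their Lipschitz constants are $O(\sqrt\nu)$, so $\hat{\mathfrak R}$ is $C\nu$-Lipschitz. At the point $\diag(0,\Pi^\nu)$ the gains are those of the rescaled amplifier, and $\hat{\mathfrak R}_i=\diag(M^*M,-\dot\Pi_i^\nu)$. This point is $O(1/\nu)$ away from $P^0$. Hence $\hat{\mathfrak R}(P^0)$ differs from the fixed forcing by $O(1)$ on $I_\nu$.

Lemma~\ref{lem:pert} now applies with $\chi=1$, $\int\ell=O(1)$ and $e=O(1/\nu)$. For large $\nu$ it gives a solution within $O(1/\nu)$ of $P^0$. This solution is strongly regular, and its feedback block has a bounded inverse. By Proposition~\ref{prop:known}(c) and Lemma~\ref{lem:unique}, it defines the unique Nash strategy, which is attenuating. Before $I_\nu$ its control gain is $(K,0)+O(1/\nu)$.
\end{pf}

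\subsection{The Deterministic Game}

The next result shows that noise is not the cause of the phenomenon. It is set in the framework of \cite{LAH}.

\begin{thm}\textit{(Noise-free realization)}\label{thm:det}
Let $H,U,V$ be finite-dimensional and $A_2=B_2=C_2=0$. Suppose that the coefficients and $K$ are smooth on $[0,T]$ and that $\|\mathcal L_K\|<\gamma$. For every $\varepsilon>0$ there is a noise-free $\varepsilon$-extension of the form
\[
y=\mathsf M(s)x+\Delta(u,\gamma w),
\]
with $\Delta$ as in \eqref{eq:filter} and no auxiliary control, that has exactly one Nash strategy. This strategy is attenuating, and its outcome from the state $(\xi,0)$ at time $0$ satisfies
\[
\|(x,u,v,w)-(\bar x,K\bar x,\bar L\bar x,0)\|\le\varepsilon|\xi|.
\]
Here $\bar x$ is the state of $\Sigma$ under $(K,\bar L)$.
\end{thm}
\begin{pf}
Take $m=\dim U$ and
\[
\mathsf A=A+A_1,\qquad\mathsf B=(B_1,0),\qquad\mathsf Q=M^\top M,\qquad\mathsf R=\gamma^{-2}C_1C_1^\top.
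\]
Let $\theta_k$ be given by Lemma~\ref{lem:loop}. Prescribe $\mathsf F_u=K$, and \emph{define} $\mathsf Y$ and $\mathsf F_w$ as functions of $P$ by \eqref{eq:rigidFOC}. They are affine in $P$, with coefficients that are $O(\sigma)$.

With these substitutions, \eqref{eq:G1} is a closed equation for $P$. It differs from the equation for $\bar P$ only by the terms $\mathsf Y^\top\mathsf Y-\mathsf F_w^\top\mathsf F_w$ for $i=1$ and $\mathsf Y^\top\mathsf Y$ for $i=2$. For small $\sigma$ it therefore has a solution $P=\bar P+O(\sigma^2)$ on $[0,T]$.

Put $\mathsf M=\mathsf Y-D\mathsf F$, which is smooth and $O(\sigma)$. Then $P$ solves $\mathcal G(\theta_k,\mathcal D)$, and the corresponding $(x,u,v,w)$ is within $O(\sigma)|\xi|$ of the target. Proposition~\ref{prop:filter} gives a true Nash system with nearly the same outcome. By \eqref{eq:state} and $\|\Delta\|\le2\sigma$, the enlarged plant is a $C\sigma$-extension. Its feedback block is $\diag(I,\gamma^2I)$, so Proposition~\ref{prop:known}(c) and Lemma~\ref{lem:unique} complete the proof.
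\end{pf}

\section{An Illustration for a Stochastic Heat Equation}

\subsection{The Model}

Consider the example of \cite{SZMT}. There $H=U=V=L^2(0,1)$, the generator is the Dirichlet Laplacian, $T=1$, and
\[
A_1=0.1I,\quad A_2=0.2I,\quad B_1=M=I,\quad B_2=0.5I,\quad C_1=C_2=0.3I.
\]
That paper proves solvability of the game at $\gamma=0.09$. Its numerically computed Nash branch ends at $\gamma\approx0.088532$. The zero feedback attenuates below that level, as we now verify.

\begin{proposition}
For this plant, $\|\mathcal L_0\|<0.0885$.
\end{proposition}
\begin{pf}
Put $g=0.0885^2$. For $K=0$ the bounded-real equation is diagonal, with modes
\[
p'=(0.24-2k^2\pi^2)p+1+\frac{0.1296\,p^2}{g-0.09p},\qquad p(0)=0.
\]
Each mode is nonnegative and satisfies $p'\le Q(p)/(g-0.09p)$, where
\[
Q(p)=(1-19.499p)(g-0.09p)+0.1296p^2=1.88451(p-p_0)^2+q_0.
\]
Here $0.0643<p_0<0.0644$ and $0<q_0<1.7\times10^{-5}$. The time needed to cross $[p_0-0.022,p_0+0.022]$ is at least
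\[
\int_{p_0-0.022}^{p_0+0.022}\frac{g-0.09p}{Q(p)}\,dp\ge0.002036\cdot\frac{2\arctan7.3}{0.00567}>1.
\]
Thus $p<0.0864$ and $g-0.09p>5\times10^{-5}$ on $[0,1]$, uniformly in $k$. The bounded diagonal operator with these modes is a strongly regular mild solution, and Proposition~\ref{prop:known}(b) applies.
\end{pf}

\subsection{Scope of the Illustration}

For every $\gamma\ge0.0885$, Theorem~\ref{thm:main} gives arbitrarily small extensions whose unique Nash strategy leaves the heat equation uncontrolled. The same theorem realizes every other element of $\mathcal K_\gamma$. Since $U=V$, Theorem~\ref{thm:same} does so approximately without new inputs. In the opposite direction, Corollary~\ref{cor:none} destroys the solvability proved in \cite{SZMT} at $\gamma=0.09$.

These statements do not conflict with the spectral convergence proved in \cite{SZMT}, which concerns one fixed set of bounded diagonal coefficients. Our extensions are small as input--output maps, and we have no uniform bound on their coefficients.

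\section{Concluding Remarks}

When the plant is specified only up to an arbitrarily small appended output in the induced $L^2$ norm, the possible Nash controllers are exactly the attenuating feedbacks that vanish linearly at the terminal time. Each of them occurs in a game with a unique equilibrium. The attenuation guarantee of the Nash design survives such model errors, by \eqref{eq:robust}. Its solvability and its choice of controller do not. A convergence theory for the design must therefore use more information than the norm of the truncation error.

The results concern a finite horizon, and uniqueness is among bounded linear feedbacks with deterministic gains. The extensions depend on $K$, $\gamma$ and $T$, and we give no bound on the number or speed of their modes. It remains to obtain such bounds, to treat the stationary game, and to find the weakest topology on plants in which the Nash design is continuous.

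\end{document}
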